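# On a Short Proof of Stability for Multistage Stochastic Decision Problems under Corrected Assumptions

Claude

*Autonomous unpublished manuscript*

**Summary.** The paper deals with the main theorem of Mänz and Vogel on the convergence of optimal value functions and optimal decisions in multistage stochastic decision problems. As printed, that theorem is false. Its whole conclusion is proved here under the assumptions which the original argument actually uses. These are convergence and compactness conditions for the constraint sets, almost sure continuity of the costs in the decisions, a condition on the state histories, and an integral condition for both the upper and the lower local envelopes of the integrands. The proof needs only monotone convergence and one subsequence argument. A second version keeps the printed integral condition, for setwise convergent probability measures and sets of histories which the process cannot leave.

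## 1 Introduction

In a multistage decision problem the costs, the constraints and the transition probabilities usually have to be replaced with approximations. One then wants to know whether the optimal values and decisions of the approximate problems approach those of the true problem.

Langen [6] studied this question for Markovian decision processes. Mänz and Vogel [7] considered a model in which all data may depend on the whole history and the costs may be unbounded and discontinuous in the states. Their main result is [7, Theorem 5]. More recently, Keehan and Royset [5] treated weakly convergent, decision-independent distributions under equi-semicontinuity assumptions, which is a different setting. We know of no other proof of [7, Theorem 5] and of no published correction.

**The theorem cannot be proved with its printed assumptions.** Its integral condition involves only the absolute values of the integrands, and Example 1 below refutes it with one stage and one action. Two further gaps concern the sets of state histories and an exceptional null set. We therefore prove a corrected statement, Theorem 1. It retains the model and every conclusion of [7, Theorem 5], and it requires neither boundedness of the costs nor continuity in the states. Examples show that none of the three corrections can simply be omitted.

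The proof in [7] turns the approximation index into a parameter (Lemmas 1 and 2 there). It then imports three separate semicontinuity statements from parametric programming [1, 8] (Theorem 1 there) and combines them with a result on integrals (Theorem 4 there). We replace the whole parametric part with the single chain of relations (1), which gives the convergence of the values and of the solutions at once. No semi-approximation notions and no results from parametric programming are needed.

The underlying ideas are classical. The chain (1) is a form of the sequential argument for Berge's maximum theorem [2]; see [3] for a recent study of that theorem under approximation. The estimate for the integrals is the pointwise approach of Vogel and Lachout [10], as used in [7, Theorem 4], and its envelope device goes back to Wald [11]. The backward induction and the index $i_n$ are taken from [7]. Everything we use from these sources is proved below.

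Section 2 fixes the model. Sections 3 and 4 treat the two operations of a Bellman step, minimization and integration. Section 5 contains the stability theorems and the counterexamples.

## 2 Mathematical Model

The state space $\mathbb S$ and the action space $\mathbb A$ are nonempty Borel subsets of complete separable metric spaces, and $m$ is the horizon. The index $n=0$ denotes the true model, and $n=1,2,\dots$ denote its approximations.

At stage $k\in\{1,\dots,m\}$ a state history $\bar s\in\mathbb S^k$ and a decision history $\bar x\in\mathbb A^{k-1}$ are known, where $\mathbb A^0$ is a one-point set. An action $x\in D_k^{(n)}(\bar s,\bar x)\subset\mathbb A$ is chosen, and we write $z=(\bar x,x)$. The next state $s$ has the distribution $P^{(n)}_{k+1|\bar s,z}$, and the cost $c_k^{(n)}(\bar s,s,z)\in\mathbb R\cup\{+\infty\}$ arises. The first state of the true model has the distribution $P_1$.

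Starting from $\Phi^{(n)}_{m+1}:=0$, the Bellman recursion reads

$$
\begin{aligned}
\varphi_k^{(n)}(\bar s,s,z)&:=c_k^{(n)}(\bar s,s,z)+\Phi_{k+1}^{(n)}(\bar s,s,z),\\
f_k^{(n)}(\bar s,z)&:=\int_{\mathbb S}\varphi_k^{(n)}(\bar s,s,z)\,dP^{(n)}_{k+1|\bar s,z}(s),\\
\Phi_k^{(n)}(\bar s,\bar x)&:=\inf\{f_k^{(n)}(\bar s,\bar x,x):x\in D_k^{(n)}(\bar s,\bar x)\}.
\end{aligned}
$$

The set of minimizers in the last line is $W_k^{(n)}(\bar s,\bar x)$. As in [7], the integrands are supposed to be measurable and the integrals to exist. Infinite values are allowed, with $\inf\emptyset=\infty-\infty=+\infty$. Limits and continuity refer to $\overline{\mathbb R}=[-\infty,\infty]$.

For sets $C_n\subset\mathbb A$, the outer limit $K\text{-}\limsup C_n$ consists of all limits of subsequences of points $x_n\in C_n$. We write $K\text{-}\lim C_n=C$ if the outer limit is contained in $C$ and each $y\in C$ is the limit of a sequence with $y_n\in C_n$ for all large $n$.

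Let sets $H_k\subset\mathbb S^k$, $k=1,\dots,m$, be given. Put $X_0:=\mathbb A^0$ and

$$X_k:=\{(\bar x,x):\bar x\in X_{k-1},\ x\in D_k^{(0)}(\bar s,\bar x)\text{ for some }\bar s\in H_k\}.$$

**Definition 1.** *The approximation is called stable at stage $k$ if*

$$\Phi_k^{(i_n)}(\bar s,\bar x_n)\to\Phi_k^{(0)}(\bar s,\bar x)\quad\text{and}\quad K\text{-}\limsup_{n\to\infty}W_k^{(i_n)}(\bar s,\bar x_n)\subset W_k^{(0)}(\bar s,\bar x)$$

*for all $\bar s\in H_k$, all $\bar x\in X_{k-1}$, all sequences $\bar x_n\to\bar x$ in $\mathbb A^{k-1}$, and both choices $i_n=n$ and $i_n=0$.*

Stability at all stages contains every conclusion of [7, Theorem 5]. The choice $i_n=0$ gives the continuity of $\Phi_k^{(0)}(\bar s,\cdot)$. The choice $i_n=n$ gives the continuous convergence of the values and the inner semi-approximation of the solution sets.

In [7] the sets $H_k$ and $X_k$ are called $H_{1,k}$ and $D_k$. There an optimal strategy is presupposed to exist, and the $H_k$ are the projections of a Borel set $H\subset\mathbb S^{m+1}$ which has probability one under every optimal strategy of the true model. Hence $H_1$ contains $P_1$-almost all states, and the case $k=1$ gives the assertions on the first stage. Our proofs allow arbitrary sets $H_k$.

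## 3 Stability of One-Stage Problems

Let $C_n,C\subset\mathbb A$ and $F_n,F:\mathbb A\to\overline{\mathbb R}$. Put $v_n:=\inf_{C_n}F_n$ and $v:=\inf_CF$, and denote the sets of minimizers by $M_n$ and $M$.

**Lemma 1.** *Assume that $K\text{-}\lim C_n=C$, that one compact set contains $C_n$ for all large $n$, and that $F_n(x_n)\to F(x)$ whenever $x_n\to x\in C$. Then $v_n\to v$ and $K\text{-}\limsup M_n\subset M$.*

*Proof.* The assumption on $F_n$ also holds along subsequences, since missing terms can be filled in with $x$. Points $x_n\in C_n$, given for infinitely many $n$, always have a subsequence with a limit in $C$. Thus, if $C$ is empty, so is $C_n$ for large $n$, and the assertions hold.

Otherwise $C_n\ne\emptyset$ for large $n$. Choose $x_n\in C_n$ with $\arctan F_n(x_n)-\arctan v_n\to0$; the arctangent only serves to include infinite values. Consider a subsequence with $x_n\to x\in C$. For any $y\in C$ take $y_n\in C_n$ with $y_n\to y$. Along the subsequence,

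$$F(x)=\lim F_n(x_n)=\lim v_n\le\lim F_n(y_n)=F(y).\tag{1}$$

Hence $x\in M$, and $v_n\to F(x)=v$ along this subsequence. Every subsequence contains one of this kind, so $v_n\to v$. Finally, (1) applies to any convergent subsequence of points $x_n\in M_n$, which proves the inclusion. □

## 4 A Sufficient Condition for the Convergence of Integrals

Let $z_n\to z_0$ in a metric space $Y$, and let $U_\varepsilon$ be the closed ball of radius $\varepsilon$ around $z_0$. For $n\ge0$, let $Q_n$ be a probability measure on $\mathbb S$ and $g_n:\mathbb S\times Y\to\overline{\mathbb R}$ a function for which $\int g_n(s,z_n)\,dQ_n(s)$ exists.

**Definition 2.** *The family $(g_n,Q_n)$ satisfies the envelope condition at $z_0$ if, for all sufficiently small $\varepsilon>0$, the integrals*

$$I_n(\varepsilon):=\int_{\mathbb S}\sup_{y\in U_\varepsilon}g_n(s,y)\,dQ_n(s),\qquad n\ge0,$$

*exist and $\limsup_{n\to\infty} I_n(\varepsilon)\le I_0(\varepsilon)<\infty$.*

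**Lemma 2.** *If the envelope condition holds and $g_0(s,\cdot)$ is continuous at $z_0$ for $Q_0$-almost all $s$, then*

$$\limsup_{n\to\infty}\int g_n(s,z_n)\,dQ_n(s)\le\int g_0(s,z_0)\,dQ_0(s)<\infty.\tag{2}$$

*Proof.* Since $z_n\in U_\varepsilon$ for large $n$, the left-hand side is at most $I_0(\varepsilon)<\infty$. As $\varepsilon\downarrow0$, the integrand of $I_0(\varepsilon)$ decreases almost surely to $g_0(s,z_0)$. Monotone convergence gives (2). □

## 5 Stability of the Multistage Model

The following assumptions are understood for every stage $k$, every $\bar s\in H_k$, and both $i_n=n$ and $i_n=0$.

**(A1)** For $\bar x\in X_{k-1}$ and $\bar x_n\to\bar x$, we have $K\text{-}\lim D_k^{(i_n)}(\bar s,\bar x_n)=D_k^{(0)}(\bar s,\bar x)$, and one compact set contains $D_k^{(i_n)}(\bar s,\bar x_n)$ for all large $n$.

The remaining assumptions refer to every $z_0\in X_k$ and every sequence $z_n\to z_0$ in $\mathbb A^k$. With $i_0:=0$ we abbreviate

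$$g_n(s,y):=\varphi_k^{(i_n)}(\bar s,s,y),\qquad Q_n:=P^{(i_n)}_{k+1|\bar s,z_n}.$$

**(A2)** For $Q_0$-almost all $s$, the function $c_k^{(0)}(\bar s,s,\cdot)$ is continuous at $z_0$.

**(A3)** If $k<m$, then for $Q_0$-almost all $s$, either $(\bar s,s)\in H_{k+1}$ or $\Phi_{k+1}^{(0)}(\bar s,s,\cdot)$ is continuous at $z_0$.

**(A4)** Both $(g_n,Q_n)$ and $(-g_n,Q_n)$ satisfy the envelope condition at $z_0$.

Assumption (A3) holds automatically if $H_k=\mathbb S^k$ for all $k$.

**Theorem 1.** *Under (A1)–(A4) the approximation is stable at every stage.*

*Proof.* Let $k=m$, or let stability at stage $k+1$ be known. Fix $\bar s\in H_k$, a choice of $i_n$, and $z_n\to z_0\in X_k$.

For $Q_0$-almost all $s$, the value $g_0(s,z_0)$ is finite by (A4), and hence so are its two summands. Both summands are almost surely continuous at $z_0$: the first by (A2), the second by (A3) and the induction hypothesis (for $k=m$ it is zero). Thus Lemma 2 applies to $g_n$ and to $-g_n$, and yields

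$$f_k^{(i_n)}(\bar s,z_n)\to f_k^{(0)}(\bar s,z_0).\tag{3}$$

Now let $\bar x_n\to\bar x\in X_{k-1}$. Every $x\in D_k^{(0)}(\bar s,\bar x)$ satisfies $(\bar x,x)\in X_k$. By (3) and (A1), Lemma 1 therefore applies to $F_n=f_k^{(i_n)}(\bar s,\bar x_n,\cdot)$ and $C_n=D_k^{(i_n)}(\bar s,\bar x_n)$. Its conclusion is stability at stage $k$. □

We next compare these assumptions with the printed ones. In our notation, [7, Theorem 5] assumes the following for every sequence $z_n\to z_0\in X_k$:

- (i) $|c_k^{(i_n)}(\bar s,s,z_n)-c_k^{(0)}(\bar s,s,z_0)|\to0$ for $Q_0$-almost all $s$.
- (ii), (iii) The two parts of (A1). They are imposed at the initial parts $\bar x$ of elements of $X_k$, which exhaust $X_{k-1}$ when the constraint sets are nonempty.
- (iv) The envelope condition for $(|g_n|,Q_n)$, in the stronger form $I_n(\varepsilon)\to I_0(\varepsilon)<\infty$.

The measure in (iv) carries the stage index $k$ in [7], which we read as $k+1$. The examples below work with either reading.

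The proof in [7] applies Theorem 4 of that paper to $g_n$ and $-g_n$. Assumptions (ii) and (iii) of that theorem, taken for both signs, are exactly (A4). Its remaining assumption is obtained there from the almost sure continuity of $c_k^{(0)}$ and $\Phi_{k+1}^{(0)}$, which requires (A2) and (A3). In this sense Theorem 1 assumes only what the original argument uses. Condition (i) for $i_n=n$ is not needed at all.

Each of the following examples satisfies (i)–(iv), (A1), and two of (A2)–(A4). In each of them $\Phi_1^{(n)}$ converges to $\Phi_1^{(0)}$ at no point. All constraint sets equal the compact space $\mathbb A$, and $\delta_s$ denotes the unit mass at $s$.

**Example 1 (condition (iv) cannot replace (A4)).** Let $m=1$, $\mathbb S=[0,1]$, $\mathbb A=\{0\}$ and $H=\mathbb S^2$. In all models the cost is $1$ if $s_2=0$ and $-1$ otherwise. The state $s_2$ has the distribution $\delta_0$ in the true model and $\delta_{1/n}$ in model $n\ge1$.

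Conditions (i)–(iii) and (A1)–(A3) are obvious. Since $|g_n|\equiv1$, all integrals in (iv) equal $1$. Nevertheless $\Phi_1^{(0)}\equiv1$ and $\Phi_1^{(n)}\equiv-1$ for $n\ge1$. The measures even converge weakly.

**Example 2 ((A3) cannot be omitted).** Let $m=2$ and $\mathbb S=\mathbb A=[0,1]\cup\{2\}$. In all models $c_1=0$, and the states are $s_1=2$, $s_2=x_1$, $s_3=2$ with probability one. Put $c_2^{(0)}=h(s_2,x_1)$ and $c_2^{(n)}=-h(s_2,x_1)$ for $n\ge1$, where

$$h(s,x):=\begin{cases}0,&s=2,\\ 1,&s\ne2,\ s=x,\\ -1,&s\ne2,\ s\ne x.\end{cases}$$

The true total cost is $0$ for $x_1=2$ and $1$ otherwise. Every optimal strategy therefore chooses $x_1=2$, so $H=\{(2,2,2)\}$ is a permitted choice in [7]. On $H_2=\{(2,2)\}$ the costs vanish. Thus only (iv) and (A4) at the first stage need checking.

Let $0<\varepsilon<1$. If $z_0=2$, the envelope integrals vanish for $n=0$ and all large $n$. If $z_0\in[0,1]$, then $h(z_n,\cdot)$ takes both values $\pm1$ on $U_\varepsilon$ for $n=0$ and all large $n$. The envelope integrals of $g_n$, $-g_n$ and $|g_n|$ then equal $1$. Hence (iv) and (A4) hold, but $\Phi_1^{(0)}\equiv0$ and $\Phi_1^{(n)}\equiv-1$ for $n\ge1$.

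**Example 3 (the null set in (i) must not depend on the sequence).** Let $m=1$, $\mathbb S=\mathbb A=[0,1]$ and $H=\mathbb S^2$, and let all measures be Lebesgue measure. With $\chi$ denoting an indicator function, put

$$c_1^{(0)}=\chi_{\mathbb Q}(s_2-x_1),\qquad c_1^{(n)}=n\,\chi_{(0,1/n)}(s_2),\quad n\ge1.$$

For each fixed sequence $(z_n)$, condition (i) holds outside a countable set, whereas (A2) fails. The envelope integrals of $g_n=|g_n|$ all equal $1$. Those of $-g_n$ equal $-1$ in the approximate models and $0$ in the true model. Hence (iv) and (A4) hold, but $\Phi_1^{(0)}\equiv0$ and $\Phi_1^{(n)}\equiv1$ for $n\ge1$.

Finally, the printed condition (iv) can be kept if the measures converge setwise and the histories stay in the sets $H_k$. The additional step is Scheffé's argument [9], combined with Fatou's lemma for setwise convergent measures (see [4] for its history).

**Theorem 2.** *Assume (A1), (A2), (i) and (iv). With the same quantifiers, assume that $Q_n(B)\to Q_0(B)$ for all Borel sets $B\subset\mathbb S$ and, if $k<m$, that $(\bar s,s)\in H_{k+1}$ for $Q_0$-almost all $s$. Then the approximation is stable at every stage.*

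*Proof.* In the induction for Theorem 1, only the derivation of (3) changes. Put $u_n(s):=g_n(s,z_n)$. By (iv), $u_0$ is $Q_0$-almost surely finite, so $g_0(s,\cdot)$ is almost surely continuous at $z_0$ as before. Lemma 2, applied to $|g_n|$, gives

$$\limsup_{n\to\infty}\int|u_n|\,dQ_n\le\int|u_0|\,dQ_0<\infty.\tag{4}$$

By (i) and the induction hypothesis, $u_n\to u_0$ holds $Q_0$-almost surely. Setwise convergence extends to integrals of bounded measurable functions, because these are uniform limits of simple functions. Hence the positive and the negative parts satisfy

$$\liminf_{n\to\infty}\int u_n^\pm\,dQ_n\ \ge\ \sup_{j\ge1}\int\min\Big\{j,\inf_{l\ge j}u_l^\pm\Big\}\,dQ_0\ =\ \int u_0^\pm\,dQ_0,$$

where the equality is monotone convergence. Since $|u_n|=u_n^++u_n^-$, inequality (4) forces $\int u_n^\pm\,dQ_n\to\int u_0^\pm\,dQ_0$ for both signs. Subtraction gives (3). □
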